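# Global Lookahead Dynamics of Smooth Games: Nesting Removes Spurious Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based methods for smooth games can be captured by attractors that contain no equilibrium. The Lookahead optimizer has been observed to escape such attractors, but its known guarantees are local or require a form of monotonicity. We study its global behavior without such assumptions. We show that nested Lookahead can approach an equilibrium from every starting point of every bounded game dynamics. It follows that a single nested Lookahead map converges linearly from everywhere if and only if the equilibrium is unique and the Jacobian *at that one point* has no eigenvalue in $[1,\infty)$. If negative interpolation weights are allowed, one random schedule, fixed in advance, converges almost surely in every game with nondegenerate equilibria. In particular, one deterministic, uncoupled rule with predetermined coefficients converges to a Nash equilibrium in almost every finite game. We also show that nesting is necessary. Plain Lookahead has no spurious attractors in the plane, it can be trapped in dimension three, and no fixed nesting depth suffices for all games.

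## 1 Introduction

Gradient play in a game need not approach an equilibrium. Hsieh et al. (2021) showed that a large family of first-order methods inherits the attractors of the gradient flow, and that these attractors can be cycles with no critical point. Guarantees that rule out this behavior usually impose an inequality on the gradient field over the whole strategy space.

Lookahead (Zhang et al., 2019) lies outside that family. It runs a base optimizer for $k$ steps and then moves along the chord to the point reached, so it can cut across a cycle. The paper *Characterizing Lookahead Dynamics of Smooth Games* (Anonymous) proved that this can stabilize an unstable equilibrium locally. It also showed numerically that Lookahead converges on the cycling example of Hsieh et al. Its theory does not say whether Lookahead removes spurious attractors in general.

We answer this question for Lookahead and for its nested versions, in which the base optimizer is itself a Lookahead method. Our contributions are as follows.

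- **No spurious attractors.** Every nonempty compact set that nested Lookahead cannot leave contains an equilibrium (Lemma 1).
- **From local to global.** A unique equilibrium can be made globally attracting at a linear rate exactly when it satisfies a spectral condition at that point (Theorem 3).
- **A universal schedule.** Hyperparameters can be chosen without knowing the game. With signed weights, this gives convergence in all games with nondegenerate equilibria, and to a Nash equilibrium in almost all finite games (Theorem 4, Corollary 5).
- **The role of depth.** Without nesting, spurious attractors disappear in dimension two and can persist in dimension three. Every fixed depth fails in some game (Theorems 6–8).

These results are qualitative: we give no useful bound on the length of the schedules. In this generality, any method needs exponentially many queries in the worst case (Hirsch et al., 1989; Babichenko, 2016).

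## 2 Preliminaries

### 2.1 Smooth Games and Their Dynamics

In a smooth game, player $i$ chooses $x_i$ to minimize a smooth cost $f_i(x)$. We write $\nabla\mathbf f=(\nabla_{x_i}f_i)_i$.

**Definition 1 (Bounded dynamics).** A *bounded dynamics* is a Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ with bounded range. Its fixed points are called *equilibria*.

Any Lipschitz update rule that maps a compact convex set $C$ into itself becomes a bounded dynamics when preceded by the projection $\Pi_C$. Projected gradient descent (GD), $x\mapsto\Pi_C(x-\eta\nabla\mathbf f(x))$, is the main example. Its equilibria are the first-order Nash equilibria. They are Nash equilibria when each $f_i$ is convex in $x_i$.

**Definition 2 (Types of equilibria).** Let $F$ be $C^2$ near an equilibrium $x^*$. We call $x^*$ *nondegenerate* if $1$ is not an eigenvalue of $\nabla F(x^*)$, and *stabilizable* if no eigenvalue lies in $[1,\infty)$.

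A stabilizable equilibrium may be arbitrarily unstable for $F$.

### 2.2 Nested Lookahead

**Definition 3 (Programs and schedules).** A *program of depth* $0$ is a power $F^k$, $k\ge0$. A *program of depth* $j+1$ is a finite composition of maps
$$(1-\alpha)\,\mathrm{id}+\alpha\,w,$$
where each $w$ is a program of depth $j$, and $\alpha$ and $w$ may vary from factor to factor. A program is *ordinary* if all its weights lie in $[0,1]$, and *signed* if they lie in $[-1,1]$. A *schedule* is an infinite sequence of programs executed one after another. Its *iterates* are all the points computed, including those in inner loops.

Depth one is plain Lookahead with time-varying $(k,\alpha)$. A program $w$ is a list of hyperparameters and does not depend on $F$. We write $w_F$ for the map it defines. At an equilibrium with Jacobian $A$, the Jacobian of $w_F$ is $p_w(A)$, where the polynomial $p_w$ is obtained by replacing $F$ with multiplication by $z$.

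**Definition 4 (Trap).** A *depth-$J$ trap* is a nonempty compact set that contains no equilibrium and is mapped into itself by every ordinary program of depth $J$.

No choice of periods and weights in $[0,1]$ escapes a trap at that depth, even if the choice is random or adaptive.

### 2.3 Related Work

Chavdarova et al. (2021) applied Lookahead and a two-level version to games. Pushkin & Barba (2021) studied deeper nesting in minimization. Anonymous and Ha & Kim (2022) analyzed bilinear games and local stability. Global guarantees for Lookahead assume monotonicity or cohypomonotonicity (Pethick et al., 2023; Sanyal et al., 2026). Extragradient variants escape certain cycles under the weak Minty condition (Pethick et al., 2022). Daskalakis et al. (2023) dispense with such conditions through an adaptive second-order path-following method.

Stationary learning rules face several impossibility theorems (Hart & Mas-Colell, 2003; Milionis et al., 2023; Toonsi & Shamma, 2023; Soleymani et al., 2026). Our universal schedules vary with time and use unbounded memory, so those theorems do not apply. Uncoupled convergence in generic finite games is known through *regret testing*, in which players test their performance and resample when it is poor (Foster & Young, 2006; Germano & Lugosi, 2007). Our schedules also alternate exploration with retention, but they perform no tests. They only take gradient steps and interpolate with predetermined weights.

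Several proofs adapt classical ideas. Minimal invariant sets are a standard device in fixed point theory (Kirk, 1965). The extremal winding number argument in Theorem 6 follows Bonatti & Kolev (1992). Our traps build on the plugs of Wilson (1966) and on the equilibrium-free flow with uniformly bounded orbits of Kuperberg & Reed (1981).

## 3 The Convexifying Effect of Nested Lookahead

### 3.1 Reaching and Keeping an Equilibrium

**Lemma 1 (Convexification).** *Let $F$ be a continuous self-map of a compact convex set $C\subset\mathbb R^d$. For every $x\in C$, the closure of $\{w_F(x): w\text{ an ordinary program}\}$ contains an equilibrium. In particular, no subset of $C$ is a trap at every depth.*

The reason is that nesting lets Lookahead draw a chord to any point it can reach. A minimal invariant set must then be convex, and Brouwer's theorem applies to it. The next lemma lets the iterates stay once they arrive.

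**Lemma 2 (Local stabilization).** *Let $Z\subset\mathbb C$ be compact and closed under conjugation.*

1. *If $Z\cap[1,\infty)=\emptyset$, some ordinary depth-one program $w$ has $|p_w|<1$ on $Z$.*
2. *If $Z$ misses a ray $\{1+se^{i\theta}:s\ge0\}$ with $0<\theta<\pi$, some signed depth-one program does.*

### 3.2 Global Convergence

**Theorem 3 (From local to global).** *Let $F$ be a bounded dynamics that is $C^2$ near an equilibrium $x^*$. The following are equivalent.*

1. *$x^*$ is the only equilibrium, and it is stabilizable.*
2. *Some ordinary program $g$ satisfies $\|g_F(x)-x^*\|\le\frac12\|x-x^*\|$ for all $x\in\mathbb R^d$.*

*Moreover, there is one deterministic ordinary schedule whose iterates converge to $x^*$ for every $F$ satisfying (1), in every dimension and from every starting point.*

Away from $x^*$, the base dynamics may have any number of attracting cycles or chaotic attractors. The next theorem also drops uniqueness.

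**Theorem 4 (Universal schedules).** *There are a random ordinary schedule and a random signed schedule such that, for every bounded dynamics in every dimension and every starting point, the following hold almost surely.*

1. *Under the ordinary schedule, the iterates converge to a stabilizable equilibrium, or they accumulate at an equilibrium that is not stabilizable.*
2. *Under the signed schedule, the iterates converge to a nondegenerate equilibrium, or they accumulate at an equilibrium that is not nondegenerate.*

*In particular, the signed schedule converges almost surely whenever all equilibria are nondegenerate.*

For a finite game, let $\Pi$ be the projection onto the product of the players' simplices, and set
$$F(z)=\Pi z-\nabla\mathbf f(\Pi z).\tag{1}$$
This is projected GD with the state stored before projection. The mixed profile played is $\Pi z$, and each player needs only its own gradient.

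**Corollary 5 (Finite games).** *There is one deterministic signed schedule with the following property. For all numbers of players and actions, and Lebesgue-almost every cost table, the profiles played when the schedule is applied to (1) from $z=0$ converge to a Nash equilibrium.*

## 4 The Depth Needed to Remove Spurious Attractors

Lemma 1 uses programs of unbounded depth. In the plane, plain Lookahead is enough. The hypothesis below holds for GD on an invariant compact convex set when $\eta\,\mathrm{Lip}(\nabla\mathbf f)<1$.

**Theorem 6 (No traps in the plane).** *Let $F$ be a bounded dynamics on $\mathbb R^2$. Let $C$ be a compact convex set containing its range, and assume that $F-\mathrm{id}$ has Lipschitz constant less than $1$ on $C$.*

1. *$C$ contains no depth-one trap.*
2. *Plain Lookahead started in $C$, with i.i.d. hyperparameters $(k,\alpha)$ of full support in $\mathbb N\times(0,1)$, almost surely accumulates at an equilibrium.*
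3. *For this class of dynamics, the schedules of Theorem 4 can have depth one, and the program of Theorem 3 can have depth two.*

This explains why Lookahead can escape planar cycles. The explanation does not extend to higher dimensions.

**Theorem 7 (A trap in dimension three).** *There are a smooth game with three scalar players, a compact set $K$ with nonempty interior, and constants $c,\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and $\|F(x)-x+\eta\nabla\mathbf f(x)\|\le c\eta$ on $K$, then $K$ is a depth-one trap for $F$.*

At small learning rates this covers simultaneous and alternating GD, the proximal point method and extragradient. It also covers small perturbations of the game.

**Theorem 8 (No fixed depth suffices).** *For every $J$ there are a smooth game and a compact convex set $C$ such that GD with any sufficiently small learning rate maps $C$ into itself and has:*

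1. *exactly one equilibrium in $C$, which is a locally attracting strict local Nash equilibrium;*
2. *a depth-$J$ trap with nonempty interior in $C$.*

By Theorem 3, a deeper program converges linearly from every point of $C$ in the same game.

## 5 Examples

**Nonlinear game.** Consider the game of Hsieh et al. (2021),
$$\min_x\max_y\; xy+\epsilon\left(\tfrac12y^2-\tfrac14y^4\right),\qquad 0<\epsilon\le1,$$
with GD projected onto a centered disc of radius at least $1$. The field $V=(-y,\;x+\epsilon(y-y^3))$ vanishes only at the origin, where its eigenvalues are not real.

A boundary equilibrium would require $V$ to be an outward normal. That means $|y|\le1$ and $x^2+y^2+\epsilon x(y-y^3)=0$, which is impossible when $x^2+y^2\ge1$. Theorem 3 therefore gives a globally linearly convergent program for each learning rate.

**Jordan's game.** Three-player matching pennies (Jordan, 1993) underlies the impossibility theorem of Hart & Mas-Colell (2003). Its field on $[0,1]^3$ is $V(p)=(2p_2-1,\,2p_3-1,\,1-2p_1)$, and the center is its only Nash equilibrium. The eigenvalues of $\nabla V$ are $-2$ and $1\pm i\sqrt3$. Theorem 3 again applies, and no negative weights are needed.

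## 6 Conclusion

Cycles and other equilibrium-free attractors are no obstacle to nested Lookahead. For a unique equilibrium, the only obstruction to global linear convergence is a real eigenvalue in $[1,\infty)$ at that point. Plain Lookahead avoids traps in the plane but not in general.

We have not determined whether some finite depth suffices in each fixed dimension $d\ge3$. It also remains open which non-monotone games admit short programs.

## A Notation

| Symbol | Meaning |
|---|---|
| $B_n$ | Closed ball of radius $n$ about the origin |
| $\mathcal C_n$ | The $n$-Lipschitz maps $\mathbb R^d\to B_n$, over all $d\le n$ |
| $\mathrm{res}(x)$ | The residual $\lVert F(x)-x\rVert$ |
| $\Lambda(w,n)$ | A number at least $1$ such that, for all $F\in\mathcal C_n$, every point computed by $w$ is a $\Lambda(w,n)$-Lipschitz function of the starting point |

The number $\Lambda(w,n)$ exists by induction on the program. Each bounded dynamics belongs to $\mathcal C_n$ for all large $n$.

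## B Useful Facts

**Pringsheim's theorem.** A power series with nonnegative coefficients and radius of convergence $\rho\in(0,\infty)$ has no analytic continuation across the point $\rho$.

**Poincaré–Bendixson theorem.** For a Lipschitz planar vector field, the limit set of a bounded forward orbit contains a zero or is a periodic orbit. Every periodic orbit encloses a zero.

**Generic regularity (Harsanyi, 1973).** For almost every cost table of a given size, every Nash equilibrium $x^*$ has two properties. First, every unused action is strictly worse than the used ones. Second, let $T$ be the tangent space of the face whose relative interior contains $x^*$, let $P$ be the orthogonal projection onto $T$, and let $H$ be the Jacobian of $\nabla\mathbf f$ at $x^*$. Then $PH$ is injective on $T$.

## C Proofs

### C.1 Proof of Lemma 1

Let $R(y)$ be the closure of $\{w_F(y): w\text{ ordinary}\}$. Programs are continuous and closed under composition. So $R(y)$ is compact and *invariant*, meaning that every ordinary program maps it into itself. Since $(1-\alpha)\mathrm{id}+\alpha w$ is again a program, $R(y)$ contains the segment from $y$ to each of its points.

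By compactness and Zorn's lemma, $R(x)$ contains a minimal nonempty compact invariant set $M$. For each $y\in M$, minimality gives $R(y)=M$. Hence $M$ is convex. Since $F(M)\subset M$, Brouwer's theorem gives an equilibrium in $M$. ∎

### C.2 Proof of Lemma 2

We first find a finite sum $q(z)=\sum_k c_k(z^k-1)$ with $\Re q<0$ on $Z$, where $c_k\ge0$ in case (1) and $c_k\in\mathbb R$ in case (2).

Suppose there is none. In $C(Z;\mathbb R)$, separate the convex cone of functions $\Re q$ from the open cone of strictly negative functions. This gives a probability measure $\mu$ on $Z$ whose moments $m_k=\int\Re z^k\,d\mu$ satisfy $m_k\ge1$ in case (1) and $m_k=1$ in case (2). They are the Taylor coefficients at $0$ of
$$\phi(t)=\frac12\int\Big(\frac1{1-tz}+\frac1{1-t\bar z}\Big)d\mu(z),$$
which is holomorphic on the open set $O=\{0\}\cup\{t\ne0:1/t\notin Z\}$.

In case (1), the series has radius of convergence $\rho\in(0,1]$, while $[0,1]\subset O$. This contradicts Pringsheim's theorem.

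In case (2), $(1-t)\phi(t)=1$ near $0$. The reciprocal of the ray joins $0$ to $1$ inside $O$. The identity therefore holds at $t=1$, which is absurd.

So $q$ exists. For small $\beta>0$, the depth-one program with periods $k$ and weights $\beta c_k$ has polynomial
$$\prod_k(1-\beta c_k+\beta c_kz^k)=1+\beta q(z)+O(\beta^2),$$
whose modulus is less than $1$ on $Z$. ∎

### C.3 Building Blocks for the Schedules

Define, in the ordinary and signed cases respectively,
$$Z_n=\{z:|z|\le n,\ \mathrm{dist}(z,[1,\infty))\ge\tfrac1n\},$$
$$Z_n=\{z:\tfrac1n\le|z-1|\le n,\ |\mathrm{Arg}(z-1)|\notin(\tfrac1{n+1},\tfrac1n)\}.$$
Call an equilibrium *good* if it is stabilizable (ordinary case) or nondegenerate (signed case). Call it *$n$-good* if $A=\nabla F(x^*)$ exists, has spectrum in $Z_n$, and satisfies
$$\|F(x)-x^*-A(x-x^*)\|\le n\|x-x^*\|^2\quad\text{for all }x.$$
A good equilibrium is $n$-good for all large $n$. In the signed case this uses the disjointness of the excluded angular intervals. Also, $I-A$ is invertible, so for some $\kappa$,
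$$\|x-x^*\|\le\kappa\,\mathrm{res}(x)\quad\text{near }x^*.\tag{2}$$

**Retention.** *There are a depth-one program $s_n$ and a radius $r_n\in(0,1/n]$ such that $s_n$ at least halves the distance to $x^*$ on the $r_n$-ball about $x^*$, for every $F\in\mathcal C_n$ and every $n$-good $x^*$.*

To see this, take $w$ from Lemma 2 for $Z_n$. The matrices $p_w(A)$ have bounded size and norm, and their spectral radii are at most $\max_{Z_n}|p_w|<1$. By Schur triangularization, their powers tend to zero uniformly. Let $s_n$ be a power of $w$ with $\|p_{s_n}(A)\|\le1/4$ for all these $A$.

By induction on the program, $s_n$ differs from its linearization by at most $c_n\|x-x^*\|^2$, where $c_n>0$ does not depend on $F$. Take $r_n=\min\{1/n,\,1/(4c_n)\}$.

**Exploration.** *There is a finite set $W_n$ of ordinary programs, each of the form $w'\circ F$, such that for all $F\in\mathcal C_n$ and all $x$, some $w\in W_n$ has $\mathrm{res}(w_F(x))<r_n/n$.*

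Indeed, for each $d\le n$, the pairs $(F|_{B_n},y)$ with $F\in\mathcal C_n$ and $y\in B_n$ form a compact space by the Arzelà–Ascoli theorem. For each ordinary $w'$, the condition $\mathrm{res}(w'_F(y))<r_n/n$ defines an open subset. These subsets cover the space by Lemma 1. Take a finite subcover and apply it to $y=F(x)$.

**Rounds.** Let $\Lambda_n\ge4$ bound $\Lambda(w,n)$ for all $w\in W_n\cup\{s_n\}$. An *$n$-round* runs a uniformly random $w\in W_n$ and then runs $s_n$ exactly $\lceil\log_2\Lambda_n\rceil$ times. The round *succeeds* if $w$ ends with residual below $r_n/n$. For $F\in\mathcal C_n$ we have:

- **(R1)** Given the past, a round succeeds with probability at least $1/|W_n|$.
- **(R2)** If $w$ ends within $r_n$ of an $n$-good $x^*$, then this round and all consecutive $n$-rounds after it end within $r_n/\Lambda_n$ of $x^*$.

For (R2), the repetitions of $s_n$ divide the distance by at least $\Lambda_n$, and the next $w$ multiplies it by at most $\Lambda_n$.

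### C.4 Proof of Theorem 3

**(2) implies (1).** Programs fix every equilibrium, so $x^*$ is unique. Differentiating at $x^*$ gives $\|p_g(A)\|\le1/2$. By induction, every ordinary program has $p_g(\lambda)\ge1$ for $\lambda\ge1$. So $A$ has no eigenvalue in $[1,\infty)$.

**(1) implies (2).** Let $\mathcal U_n$ consist of those $F\in\mathcal C_n$ with an $n$-good equilibrium $x^*$ satisfying $\|x-x^*\|\le n\,\mathrm{res}(x)$ for all $x$. Under (1), $F\in\mathcal U_n$ for all large $n$. This follows from inequality (2) near $x^*$, boundedness of the range far away, and uniqueness and compactness in between.

We construct one program $g_n$ for all of $\mathcal U_n$. Write $r=r_n$. Choose $N$ with $(1-1/|W_n|)^N\le r/(8n)$. Let $G_1,\dots,G_M$ be the programs given by all $M=|W_n|^N$ outcomes of $N$ consecutive $n$-rounds.

A success brings the iterate within $r$ of $x^*$. By (R1) and (R2), for each $x$, all but a fraction $r/(8n)$ of the points $G_i(x)$ lie within $r/4$ of $x^*$. The others lie within $2n$ of it. Hence
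$$\Big\|\frac1M\sum_iG_i(x)-x^*\Big\|\le\frac r2\quad\text{for all }x.$$

One more level of Lookahead imitates this average. Let $S$ be the composition of the maps $(1-\beta)\mathrm{id}+\beta G_i$ for $i=1,\dots,M$, where $0<\beta<1/M$. On $B_n$, each factor moves points by at most $2n\beta$. The $G_i$ are uniformly Lipschitz, so
$$\Big\|S(x)-x-\beta\sum_i(G_i(x)-x)\Big\|\le c\beta^2\quad\text{on }B_n,$$
with $c$ independent of $F$ and $\beta$. For small $\beta$ this gives
$$\|S(x)-x^*\|\le(1-M\beta)\|x-x^*\|+\tfrac34M\beta r.$$
For some $t$ independent of $F$, the program $u=S^t\circ F$ therefore maps $\mathbb R^d$ into the $r$-ball about $x^*$. It also fixes $x^*$. Then $g_n=s_n^m\circ u$ satisfies statement (2) once $2^m\ge2\Lambda(u,n)$.

**The deterministic schedule.** For $n=1,2,\dots$, run $g_n$ exactly $t_n\ge1$ times, where
$$2n\cdot2^{1-t_n}\,\Lambda(g_{n+1},n+1)\le1/n.$$
For large $n$, the first execution of $g_n$ ends in $B_n$, and each later one halves the distance to $x^*$. All iterates of block $n+1$ then lie within $1/n$ of $x^*$. ∎

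### C.5 Proof of Theorem 4

Stage $n$ consists of $n|W_n|$ independent $n$-rounds followed by $\ell_n$ executions of $s_n$, where
$$2^{-\ell_n}r_n\le r_{n+1}/\Lambda_{n+1}^2.$$
The schedule runs stages $1,2,\dots$ in order. None of these choices depends on the dynamics.

Fix $F$ and a starting point. For large $n$, (R1) shows that stage $n$ has no success with probability at most $e^{-n}$. By the Borel–Cantelli lemma, almost surely every late stage contains an exploration program ending at a point $y_n$ with $\mathrm{res}(y_n)<r_n/n$.

The points $y_n$ lie in the convex hull of the range of $F$. So they have a limit point $x^*$, which is an equilibrium. If $x^*$ is not good, the second alternative of the theorem holds.

Suppose $x^*$ is good. By (2), there are arbitrarily large $n$ with $\|y_n-x^*\|\le r_n$. Fix one such that $F\in\mathcal C_m$ and $x^*$ is $m$-good for all $m\ge n$. By (R2), stage $n$ ends within $r_{n+1}/\Lambda_{n+1}^2$ of $x^*$.

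Now suppose that a stage $m>n$ starts within $r_m/\Lambda_m^2$ of $x^*$. Then each of its rounds starts within that distance. Every point computed by an exploration program, and the start of every execution of $s_m$, lies within $r_m/\Lambda_m$. Hence every iterate of the stage lies within $r_m\le1/m$, and the stage ends within $r_{m+1}/\Lambda_{m+1}^2$. By induction, the iterates converge to $x^*$. ∎

### C.6 Proof of Corollary 5

The map (1) is a bounded dynamics. If $z^*$ is a fixed point, then $x^*=\Pi z^*$ satisfies $x^*=\Pi(x^*-\nabla\mathbf f(x^*))$, so it is a Nash equilibrium.

Take a cost table with the generic regularity of Appendix B. Unused actions are strictly worse, so the support of $\Pi z$ is constant near $z^*$. There $\Pi$ is affine with derivative $P$. Hence $F$ is smooth near $z^*$, with Jacobian $(I-H)P$.

If $(I-H)Pv=v$, applying $P$ gives $PHPv=0$. So $Pv=0$, and then $v=0$. Thus all equilibria of $F$ are nondegenerate, and the signed schedule of Theorem 4 converges almost surely to one of them.

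Convergence to a fixed point is a Borel condition on the cost table and the random draws. By Fubini's theorem, almost every realization of the schedule works for almost every table of a given size. There are countably many sizes, so one realization works for all of them. ∎

### C.7 Proof of Theorem 6

Write $W=F-\mathrm{id}$, and let $L<1$ be its Lipschitz constant on $C$. For part (1), we use only that $F(C)\subset C$, rather than that $C$ contains the whole range.

Suppose that $K\subset C$ is a depth-one trap. Then $K$ contains the segment $[x,F^kx]$ for all $x\in K$ and all $k$. Each connected component of $K$ has the same property, so we may assume that $K$ is connected. Let $\Gamma(x,k)\subset K$ be the closed polygon with vertices $x,Fx,\dots,F^kx$.

**Step 1: $\Gamma(x,k)$ has winding number zero about every $p\notin K$.** The winding number is continuous in $x\in K$, hence constant. Take $x$ to be a point of $K$ nearest to $p$. Since $[x,F^jx]\subset K$, we have $\langle F^jx-x,\,x-p\rangle\ge0$ for all $j$. The polygon thus lies in a half-plane that excludes $p$, and its winding number is zero.

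**Step 2: a polygon that follows $W$.** Let $\mu=\min_K\|W\|>0$ and $\gamma=(1-L)\mu/2$. Any orbit in $K$ has two points at distance less than $\gamma$. So there are $x\in K$ and $k\ge1$ with $\|F^{k+1}x-x\|<\gamma$.

Let $\Gamma=\Gamma(x,k)$. Each edge vector $e$, starting at a vertex $u$, satisfies $\|e-W(u)\|<\gamma$ and hence $\|e\|>\mu/2$. At every point $y$ of that edge,
$$\|W(y)-e\|<L\|e\|+\gamma<\|e\|,$$
and therefore $\langle W(y),e\rangle>0$.

**Step 3: $\Gamma$ winds about a zero of $W$.** Let $W^\perp$ be $W$ rotated by $\pi/2$, and let $q\in\Gamma$. By Step 2, each passage of $\Gamma$ through $q$ is locally a piecewise linear graph over the direction $W(q)$, traversed forward. The orbit of $W^\perp$ through $q$ crosses each of these graphs from right to left. So the winding number of $\Gamma$ strictly increases whenever an orbit of $W^\perp$ passes through $\Gamma$.

In particular, the winding number is not identically zero. Assume that its maximum is positive; otherwise use its minimum and the field $-W^\perp$. Let $\Omega$ be a component of $\mathbb R^2\setminus\Gamma$ on which the maximum is attained. It is bounded.

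By maximality, a forward orbit starting in $\Omega$ never meets $\Gamma$. Its limit set is invariant and lies in $\overline\Omega$. That set also misses $\Gamma$, because an orbit through $\Gamma$ visits two different winding numbers.

By Poincaré–Bendixson, $\Omega$ contains a zero of $W$ or a periodic orbit of $W^\perp$. In the second case, the connected set $\Gamma$ lies outside the periodic orbit, since otherwise $\Omega$ would be unbounded. The enclosed zero then lies in $\Omega$.

In either case there is an equilibrium $p$ with nonzero winding number. Since $p\notin K$, this contradicts Step 1 and proves part (1).

**Part (2).** For $x\in C$, the closure of the set reached by depth-one programs is compact and invariant under them. By part (1), it contains an equilibrium. So for each $\delta>0$, some finite string of hyperparameters takes $x$ to residual below $\delta$. The same is true for nearby starting points and nearby weights.

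By compactness, there are $N$ and $q>0$ such that, from any point of $C$, the residual falls below $\delta$ within $N$ Lookahead steps with probability at least $q$. This therefore happens infinitely often, almost surely. Let $\delta\to0$ along a sequence.

**Part (3).** Replace $\mathcal C_n$ by its subclass with $d=2$ for which $F-\mathrm{id}$ is $(1-1/n)$-Lipschitz on $\mathrm{conv}\,F(B_n)$. This condition is closed under uniform convergence on $B_n$, and each dynamics in the theorem satisfies it for large $n$.

In the exploration step of Appendix C.3, take one base step into $\mathrm{conv}\,F(B_n)$ and use part (1) in place of Lemma 1. Then $W_n$ has depth one. The proofs in C.4 and C.5 are unchanged, and only the program $S$ adds a level. ∎

### C.8 A Planar Field Used in Both Traps

Every smooth field $V$ on $\mathbb R^d$ equals $-\nabla\mathbf f$ for the game with scalar players and costs $f_i(x)=-\int_0^{x_i}V_i(s,x_{-i})\,ds$. It is therefore enough to construct fields.

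Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/4,\infty)$. For $y\in\mathbb C$ and $\omega\in[0,1]$, let
$$h_\omega(y)=(1-|y|^2+i\omega/2)\,y.$$
For $|y|\ge2$,
$$h_\omega(y)=(|y|^2-1)(a-y)\quad\text{for some }a\text{ with }|a|\le1/3.\tag{3}$$
Let $|y|\le7$ and $0\le t\le\eta\le10^{-4}$, and put $y^+=y+th_\omega(y)$. Then $|y^+-y|<1/4$, and the following hold.

- **(H1)** A convex set containing $y$ and the centered disc of radius $3$ also contains $y^+$. This is immediate for $|y|\le2$ and follows from (3) otherwise.
- **(H2)** If $|\Im y|\le\Re y$ and $\Re y\ge1/4$, then $\Re y^+\ge1/4$. Indeed, when $\Re y\le1/2$ we have $\Re h_\omega(y)\ge(\frac12-|y|^2)\Re y\ge0$. The same statement holds after any rotation of the plane.
- **(H3)** For $y\ne0$, the step increases $\arg y$ by an amount in $[0,\eta]$, which is zero if $\omega=0$.

### C.9 Proof of Theorem 7

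Use cylindrical coordinates $(r,\psi,z)$ and put $v=(r-10)+iz$. Let
$$C=\{r\le16,\ |z|\le6\},\qquad K=C\cap\{r\ge3\},\qquad T=2\pi/100.$$
Choose smooth $T$-periodic functions $b,\beta$ with values in $[0,1]$ such that:

- $b=0$ on $[0,T/4]$ and $b=1$ on $[T/2,7T/8]$;
- $\beta$ is supported in $(T/2,7T/8)$ modulo $T$, and $\beta(3T/4)=1$.

Choose $\lambda\ge1$ with $e^{-\lambda T/4}\le1/100$. Near $K$, define $V$ by
$$\dot\psi=1-2\beta(\psi)\chi(|v|),\qquad \dot v=b(\psi)h_1(v)+(1-b(\psi))\lambda(1-v),$$
and extend it smoothly to $\mathbb R^3$.

If $\dot\psi=0$, then $b=1$ and $v\neq0$, so $\dot v\ne0$. Thus $V$ has no zero in $K$. By (3), $V$ points strictly into $K$ on every face, and $\dot r\ge5$ where $r\le4$.

**Orbits turn by less than $2T$.** The half-planes $\psi=mT$ can only be crossed forward. After such a crossing, $\dot\psi=1$ for time $T/2$. In the first half of that time, $|v-1|$ falls from at most $10$ to at most $1/10$. In the second half it grows at rate at most $3$, because $|h_1(v)|\le3$ for $|v-1|\le1/2$.

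The orbit therefore has $|v-1|\le1/4$ when it enters
$$Q_m=K\cap\{mT+T/2\le\psi\le mT+3T/4,\ |v|\ge1/4\}.$$
The field points strictly into $Q_m$ on every face, so the orbit stays there.

This argument uses only strict inequalities on compact faces and a passage of bounded duration. For small $c$ and $\eta_0$, it also applies to the orbits of every $F$ in the theorem. Such an $F$ has no fixed point in $K$ if $c<\min_K\|V\|$.

**Chords stay in $K$.** Fix $x\in K$, and let $\ell=r\cos(\psi-\psi(x))$, a linear function on $\mathbb R^3$. The orbit of $x$ stays in $K$, within angle $2T<\pi/6$ of $x$. At points of that sector with $3\le\ell\le3.4$, we have $r\le4$ and
$$d\ell(V)\ge5\cos(\pi/6)-4\sin(\pi/6)>2.$$
Since $\ell(x)\ge3$, the whole orbit satisfies $\ell\ge3$ when $c$ and $\eta_0$ are small. The convex set $C\cap\{\ell\ge3\}\subset K$ thus contains every segment $[x,F^kx]$. ∎

### C.10 Proof of Theorem 8

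We build two kinds of objects by mutual induction. A *barrier* stops motion along a line, and a *loop* keeps iterates away from its center. Placing barriers around a loop makes chords too short to cross it, which gains one level of depth.

**Runs.** A *step* of a field $V$ is $x\mapsto x+tV(x)$ with any $t\in[0,\eta]$. A *run of depth* $-1$ is one step. A *run of depth* $j\ge0$ is a finite chain of moves. Each move performs a run of depth $j-1$ and then interpolates, with a weight in $[0,1]$, between the start and end of that run.

Every point computed during a run is the end of some run of the same depth from the same start. Ordinary programs over GD are runs. Throughout, $\eta\le10^{-4}$ is small enough for the finitely many conditions that arise. Let $P$ denote the closed polydisc of radius $5$ in the relevant space $\mathbb C^D$.

**Loops.** A *loop of order $j$* is a smooth field $\mathcal L$ on $\mathbb C\times\mathbb C^D$, with coordinates $(y,x)$, such that:

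- its first component is $h_{\omega(y,x)}(y)$ with $0\le\omega\le1$;
- it has no zero with $y\ne0$;
- its steps preserve $\{|y|\le7\}\times P$;
- runs of depth $j$ that start in this set with $|y|\ge1/4$ keep $|y|\ge1/4$.

**Barriers.** A *barrier on* $I=[\theta_0,\theta_1]$ is a smooth pair $(\omega,U):\mathbb R\times\mathbb C^D\to[0,1]\times\mathbb C^D$. It must equal $(1,0)$ for $\theta$ outside the interior of $I$ and never equal $(0,0)$. The maps $x\mapsto x+tU(\theta,x)$, for $0\le t\le\eta$, must preserve $P$.

A *relaxed run* of a barrier is a run in which $\theta$ has extra freedom:

- A step sends $(\theta,x)$ to $(\theta',x+tU(\theta,x))$ with any $\theta'\in[\theta,\theta+\eta]$, except that $\theta'=\theta$ if $\omega(\theta,x)=0$.
- An interpolation acts as usual on $x$ and gives $\theta$ any value between its values at the two ends.

In a relaxed run, $\theta$ never falls below its starting value. The barrier has *order $j$* if no relaxed run of depth $j$ starting in $\{\theta\le\theta_0\}\times P$ reaches $\theta\ge\theta_1$.

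Every interval carries a barrier of order $-1$: take $D=0$, $\omega\equiv1$ and $\eta<|I|$. Now let $j\ge0$, and assume that every interval carries a barrier of order $j-1$.

**Step 1: a loop of order $j$.** Split the circle into 16 equal arcs. On arc $m$, place a barrier $(\omega_m,U_m)$ of order $j-1$ with its own coordinates $x_m$. Define $\mathcal L$ by
$$\dot y=h_\omega(y),\qquad \dot x_m=\chi(|y|)\,U_m(\arg y,x_m),$$
$$\omega=1-\chi(|y|)\sum_m\big(1-\omega_m(\arg y,x_m)\big).$$
At most one term of the sum is nonzero. If $y\ne0$ and $\dot y=0$, then $\chi(|y|)=1$ and some $\omega_m=0$, so $\dot x_m\neq0$. Steps preserve $\{|y|\le7\}\times P$ by (H1) and the definition of a barrier.

Consider a run of depth $j-1$ that starts with $|y|\ge1/4$ and $\arg y=\psi$. We claim that $y$ stays in the convex set
$$\Sigma=\{\psi\le\arg y\le\psi+\pi/4,\ \ \Re(ye^{-i\psi})\ge1/4\}.$$
Choose an arc $m$ contained in $[\psi,\psi+\pi/4]$, and argue by induction along the computed points. Suppose all earlier points lie in $\Sigma$. The next point has $\Re(ye^{-i\psi})\ge1/4$, by (H2) for a step and by convexity for an interpolation.

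By (H3), the pairs $(\arg y,x_m)$ computed so far follow a relaxed run of barrier $m$. Hence the new angle is at least $\psi$ and lies before the far end of arc $m$. This proves the claim.

Each move of a depth-$j$ run therefore stays in such a set $\Sigma$, where $|y|\ge1/4$. So $\mathcal L$ has order $j$.

**Step 2: a barrier of order $j$.** Split a given interval $I$ into consecutive closed intervals $I_+,I_0,I_-$. On $I_0$, place a barrier $(\omega_0,U_0)$ of order $j-1$ with its own coordinates $x_0$.

Choose smooth funct. $b_\pm$ with values in $[0,1]$, supported in the interior of $I_\pm$ and equal to $1$ on a closed subinterval $I'_\pm$ of length greater than $\eta$. Using the loop $\mathcal L$ of Step 1, set
$$\omega=\omega_0(\theta,x_0)-\sum_\pm b_\pm(\theta)\,\chi(|y\mp2|),$$
$$(\dot y,\dot x)=\sum_\pm b_\pm(\theta)\,\mathcal L(y\mp2,\,x),\qquad \dot x_0=U_0(\theta,x_0).$$
Thus $I'_\pm$ is a wall with a small opening at $y=\pm2$.

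If $\omega=0$ in $I_\pm$, then $b_\pm=1$ and $y\ne\pm2$, so $(\dot y,\dot x)\ne0$. If $\omega=0$ in $I_0$, then $\dot x_0\ne0$. Steps preserve $P$ by (H1), since the disc $|y|\le5$ contains both discs $|y\mp2|\le3$. So this is a barrier. It has the following property for either sign.

> **(∗)** Suppose a relaxed run of depth $j$ starts at or before the left end of $I_\pm$ with $|y\mp2|\ge1/4$, and takes no step where $b_\mp\neq0$. Then it never passes the right end of $I'_\pm$.

Indeed, $(y\mp2,x)$ then follows a depth-$j$ run of $\mathcal L$, so $|y\mp2|\ge1/4$ throughout. Hence $\omega=0$ whenever $\theta\in I'_\pm$. No step can jump over this interval, and interpolation cannot increase the largest value of $\theta$ attained.

Now suppose that a relaxed run of depth $j$ starts at $\theta\le\theta_0$ and ends at $\theta\ge\theta_1$. Let $u$ be the first point of its outer chain that lies strictly beyond the left end of $I_0$.

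Each move up to $u$ starts at or before the left end of $I_0$. Its inner run has depth $j-1$ and, in the coordinates $(\theta,x_0)$, is a relaxed run of the middle barrier. So every point computed up to and including $u$ lies before $I_-$.

The run has passed $I'_+$ by the time it reaches $u$. By (∗), it must have started with $|y-2|<1/4$. By (H1), we still have $|y-2|\le3$ at $u$, and hence $|y+2|\ge1$ there.

From $u$ onward, the run stays beyond $I_+$. By (∗), it cannot pass $I'_-$, a contradiction. The barrier therefore has order $j$, which completes the induction.

**Step 3: the game.** Take the loop $\mathcal L$ of order $J$ from Step 1, and set
$$V(y,x)=\mathcal L(y,x)-2\big(1-\chi(|y|)\big)(y,x),\qquad C=\{|y|\le7\}\times P.$$
Steps of $V$ preserve $C$. The $y$-component is changed only where $|y|\le1/4$, and each $x_m$ is sent to the convex combination
$$\chi\cdot(x_m+tU_m)+(1-\chi)(1-2t)x_m\in P.$$

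If $y\ne0$ and $\dot y=0$, then $\omega=0$. This forces $\chi(|y|)=1$, so $V=\mathcal L\ne0$ at that point. If $y=0$, then $\dot x=-2x$. The origin is therefore the only zero of $V$.

At the origin, the linearization of $V$ is $(y,x)\mapsto((-1+i/2)y,\,-2x)$. So the origin attracts GD at small learning rates. Each scalar player has a positive second derivative there, which makes it a strict local Nash equilibrium.

Finally, $V=\mathcal L$ on $C\cap\{|y|\ge1/4\}$, and runs of depth $J$ never leave this set. It is the required trap. ∎
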